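\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Brownian tents and the admissibility of uniformity tests on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caba\~na and Caba\~na test uniformity on $[0,1]^p$ by combining the $p$-values of $2^p-1$ components of the empirical process, through their minimum (m-test) or through a sum of $\chi^2$ quantiles (s-test). We ask whether, for fixed $p$, the local asymptotic power of these tests can be raised somewhere without being lowered anywhere. For the m-test it cannot. For the s-test the answer depends on the dimension. No improvement exists if $p\leq2$. If $p\geq21$ and the level is $\alpha\leq1/2$, we construct a randomized test of the same asymptotic level that is strictly more powerful against every local alternative, and raises the power from nearly $\alpha$ to nearly one against some. In the Gaussian limit it also attains the adaptive separation rate on Sobolev balls. The same improvement holds for Fisher's combination. The dimensions $3\leq p\leq20$ remain open for the s-test.
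\end{abstract}

\section{Introduction}\label{intro}

Tests of uniformity on $C=[0,1]^p$ are usually compared on a list of alternatives, and the usual conclusion is that each test wins against some of them. It is natural to ask whether such a trade-off is forced, or whether a given test can be improved against all alternatives at once.

Caba\~na and Caba\~na (\cite{CC}) split the empirical process into $2^p-1$ asymptotically independent terms, built on processes that they call {\em tents}. The squared norm of each tent gives a $p$-value. Their m-test rejects when the smallest $p$-value is small. Their s-test transforms the $p$-values into $\chi^2_1$ variables and rejects when the sum is large, as in Lancaster's method (\cite{Lancaster}). The analogous components of the empirical copula process are combined by the minimum and by Fisher's rule in \cite{GR}, and the resulting local powers are compared on parametric families in \cite{GQR}.

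In exponential families of finite dimension, the admissibility of a test is governed by the convexity of its acceptance region (\cite{Birnbaum,Stein,MT}). Marden used convexity conditions to decide the admissibility of the classical combination rules for $\chi^2$, $F$, normal and $t$ statistics (\cite{Marden82,Marden85}). For $\chi^2$ statistics, both the minimum and Fisher's rule are admissible. Those results do not cover weighted sums of $\chi^2$ variables, such as the squared norm of a Brownian tent. The power enhancement principle (\cite{FLY,KP}) improves a test by adding a rejection region whose null probability tends to zero. By contiguity, this leaves the local power unchanged.

We consider the local alternatives with densities $1+\theta/\sqrt n$, where $\theta$ is bounded, $p$ is fixed and $n\to\infty$. Our main result, Theorem \ref{main}, is that the s-test is asymptotically admissible for $p\leq2$, and inadmissible for $p\geq21$ at every level $\alpha\leq1/2$. In the second case Fisher's rule is also inadmissible, in contrast with Marden's result, and the gain in power comes arbitrarily close to $1-\alpha$. The m-test is admissible for every $p$. This last fact only needs the classical convexity argument.

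The proof has two new ingredients. Section \ref{scores} shows that the term contributed by a tent to the s-statistic is a convex function of its norm in dimensions one and two, but not in dimension twenty. Section \ref{gauss} shows that a failure of convexity, however slight, pays for a whole multiscale test without any loss of level or power. Section \ref{powers} applies these facts to the uniformity tests.

\section{Convexity of the scores of Brownian tents}\label{scores}

\subsection{The scores and their tilted representation}

For a multi-index $\nu$, let $[\nu]$ be the product of its nonzero components. Let $\N=\{1,2,\dots\}$, and let $Z$, $Z_\nu$ be i.i.d.\ standard Gaussian variables. The Brownian tent $T_H$ associated with a nonempty set $H\subset J=\{1,\dots,p\}$ is the centred Gaussian process with covariances $\prod_{j\in H}(s_j\wedge t_j-s_jt_j)$. If $\#H=h$, its Karhunen--Lo\`eve expansion shows that $\pi^{2h}\|T_H\|^2$ is distributed as
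\begin{equation}\label{form}
\sum_{\nu\in\N^h}\frac{Z_\nu^2}{[\nu]^2}.
\end{equation}
Let $F_h$ be the c.d.f.\ of (\ref{form}), and $Q_f$ the quantile function of $\chi^2_f$.

\begin{definition}
The {\em s-score} and the {\em Fisher score} of dimension $h$ are
\[
G_h(r)=Q_1(F_h(r^2)),\qquad \tilde G_h(r)=Q_2(F_h(r^2))=-2\log(1-F_h(r^2)).
\]
\end{definition}

Both are increasing homeomorphisms of $[0,\infty)$, smooth on $(0,\infty)$.

\begin{theorem}\label{shape}$ $
\begin{itemize}
\item[(i)] $G_1$ and $G_2$ are convex.
\item[(ii)] There exists $r_*>0$ at which $G_{20}$ and $\tilde G_{20}$ are smaller than $100$ and have negative second derivatives.
\end{itemize}
\end{theorem}

The proof of (i) is deferred to the Appendix. Both parts start by separating the leading term of (\ref{form}). For $\nu\neq(1,\dots,1)$ set $\mu_\nu=1/([\nu]^2-1)\leq1/3$. With sums over these indices, define
\[
Y=\sum\mu_\nu Z_\nu^2,\quad m=\sum\mu_\nu,\quad s=\sum\mu_\nu^2,\quad b=\sum\log(1+\mu_\nu),\quad \delta=m-b.
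\]
If $Y_0$ is the sum (\ref{form}) without its leading term, then $\E[e^{Y_0/2}g(Y_0)]=e^{b/2}\E g(Y)$ for every $g\geq0$. Hence, with $M(z)=e^{z/2}\pr\{Z^2>z\}$ for real $z$,
\begin{align}
1-F_h(x)&=e^{(b-x)/2}\,\E M(x-Y),\label{tail}\\
F_h'(x)&=(2\pi)^{-1/2}e^{(b-x)/2}w(x),\qquad w(x):=\E[(x-Y)^{-1/2}\un_{\{Y<x\}}].\label{dens}
\end{align}

We have $0<M\leq1$ on $\R$. For $z>0$ put $\Lambda=-2\log M$. We use the standard representation
\begin{equation}\label{laplace}
M(z)=\frac1\pi\int_0^\infty\frac{e^{-zt/2}}{\sqrt t\,(1+t)}\,dt
\end{equation}
and the classical bounds for Mills' ratio, in the two equivalent forms
\begin{equation}\label{mills}
\frac{z}{z+1}<\sqrt{\frac{\pi z}2}\,M(z)<\frac{z+2}{z+3},\qquad \frac1{z+2}<\Lambda'(z)<\frac1z.
\end{equation}
By (\ref{laplace}), the functions $M(z)$, $\sqrt{2/(\pi z)}-M(z)$ and $-\Lambda(z)$ are convex on $(0,\infty)$.

\subsection{Loss of convexity in dimension twenty}

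The idea is that at $r^2=m+a$ the s-score is close to $r^2-b-\delta/a$. When $m$ is large, the concavity of the last term outweighs the convexity of $r^2$.

\medskip
{\bf Proof of Theorem \ref{shape}(ii).} Let $h=20$ and $z_j=\zeta(2j)^{20}-1$, where $\zeta$ is Riemann's function. Expanding in powers of $[\nu]^{-2}$ gives
\[
m=\sum_{j\geq1}z_j,\qquad s=\sum_{j\geq2}(j-1)z_j,\qquad \delta=\sum_{j\geq2}(1-1/j)z_j.
\]
Here $z_1>21035$, the values of $z_2,\dots,z_6$ rounded to five decimals are $3.86564$, $0.41042$, $0.08478$, $0.02008$, $0.00493$, and $z_{j+1}\leq z_j/4$. Therefore
\[
m>21000,\qquad s<5.1,\qquad 2.29<\delta<2.3.
\]
The variable $V=Y-m$ is centred, with variance $2s<10.2$. The ratio of $-\frac12\log(1-\frac32\mu)-\frac34\mu$ to $\mu^2$ increases with $\mu$ and is smaller than $0.87$ at $\mu=1/3$. Thus $\E e^{3V/4}\leq e^{0.87s}<e^{4.44}$.

For $a\geq15$ define $\rho(a)$ and $\varepsilon(a)$ by
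\[
\E M(a-V)=(1+\rho(a))M(a),\qquad G_{20}(\sqrt{m+a})=a+\delta-\varepsilon(a).
\]

{\em Bounds for $\rho$.} We have $\rho(a)M(a)=\E\mathcal R$, where $\mathcal R=M(a-V)-M(a)+M'(a)V$. If $V\leq a$, convexity gives $\mathcal R\geq0$. If $V>a$, (\ref{mills}) gives
\[
\mathcal R\geq-M(a)\Big(1+\frac V{2a}\Big)\geq-\frac32M(a)e^{3(V-a)/4}.
\]
In the other direction, if $V>a/2$ then $\mathcal R\leq1$. If $t:=V/a\leq1/2$, the convexity of $\sqrt{2/(\pi z)}-M(z)$ gives
\[
\sqrt{\pi a/2}\;\mathcal R\leq(1-t)^{-1/2}-1-t/2\leq(4\sqrt2-5)t^2\leq0.66\,t^2.
\]
Taking expectations, and using Markov's inequality and (\ref{mills}),
\begin{equation}\label{rho}
-\frac32e^{4.44-3a/4}\leq\rho(a)\leq\Big(1+\frac1a\Big)\Big(\frac{0.66\cdot10.2}{a^2}+\sqrt{\frac{\pi a}2}\,e^{4.44-3a/8}\Big).
\end{equation}

{\em Bounds for $\varepsilon$.} Equation (\ref{tail}) says that $\Xi(\varepsilon(a))=2\log(1+\rho(a))$, where
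\[
\Xi(t)=t-\Lambda(a+\delta-t)+\Lambda(a),\qquad t<a+\delta.
\]
Since $\Xi(0)<0<\Xi(\delta)$, this function has a zero $t_0\in(0,\delta)$. It satisfies $t_0=(\delta-t_0)\Lambda'(z)$ for some $z\in(a,a+\delta)$, so that (\ref{mills}) yields
\[
\frac{\delta}{a+\delta+3}<t_0<\frac\delta{a+1}.
\]
As $\Xi'\geq1$, the number $\varepsilon(a)$ lies between $t_0$ and $t_0+2\log(1+\rho(a))$. With (\ref{rho}) we obtain
\begin{align*}
\varepsilon(15)&>2.29/20.3-0.0034>0.109,\\
\varepsilon(45)&<2.3/46+0.0069<0.057,\\
\varepsilon(90)&>2.29/95.3-10^{-20}>0.024.
\end{align*}

{\em Three points.} Let $r_0,r_1,r_2$ be the square roots of $m+15$, $m+45$, $m+90$. Then $r_1=\lambda r_0+(1-\lambda)r_2$, with
\[
\lambda=\frac{45}{75}\cdot\frac{r_2+r_0}{r_2+r_1}>0.599,\qquad (r_1-r_0)(r_2-r_1)<\frac{30\cdot45}{4m}<0.0161.
\]
Since $G_{20}(r)=r^2-b-\varepsilon(r^2-m)$,
\begin{align*}
G_{20}(r_1)&-\lambda G_{20}(r_0)-(1-\lambda)G_{20}(r_2)\\
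&=\lambda\varepsilon(15)+(1-\lambda)\varepsilon(90)-\varepsilon(45)-(r_1-r_0)(r_2-r_1)\\
&>0.599\cdot0.109+0.401\cdot0.024-0.057-0.0161>0.
\end{align*}
Hence $G_{20}''(r_*)<0$ for some $r_*\in(r_0,r_2)$, and $G_{20}(r_*)<90+\delta<93$.

Finally, $\tilde G_{20}=G_{20}+\Lambda(G_{20})$ with $\Lambda$ increasing and concave. So $\tilde G_{20}''(r_*)<0$ and $\tilde G_{20}(r_*)<93+\Lambda(93)<100$.\qed

\section{Tests for the drift of a Brownian sheet}\label{gauss}

\subsection{The Gaussian model and convex acceptance regions}

Let $I=\{0,1,2,\dots\}^p\setminus\{0\}$. The functions $e_\nu(t)=\prod_{j:\nu_j>0}\sqrt2\cos(\pi\nu_jt_j)$, $\nu\in I$, are an orthonormal basis of the functions in $L^2(C)$ with zero integral. We identify such a function $\theta$ with its coefficients $(\theta_\nu)\in\ell^2(I)$, and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ norm and product.

Observing a pinned Brownian sheet with drift $\int_{[0,t]}\theta$ amounts to observing independent variables $X_\nu=\theta_\nu+Z_\nu$, $\nu\in I$. Their law $\pr_\theta$ is carried by the Hilbert space
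\[
\X=\Big\{x:\ \|x\|_*^2:=\sum_{\nu\in I}x_\nu^2/[\nu]^2<\infty\Big\},
\]
to which all topological terms refer. The law $\pr_0$ charges every nonempty open set, and $d\pr_\theta/d\pr_0=\exp(\langle\theta,X\rangle-|\theta|^2/2)$. A {\em test} of $\theta=0$ is a Borel function $\phi:\X\to[0,1]$, the probability of rejection. We call a set {\em symmetric} if it is invariant under arbitrary changes of the signs of the coordinates.

The next lemma is the argument of Birnbaum and Stein (\cite{Birnbaum,Stein}).

\begin{lemma}\label{convex}
Let $A\subset\X$ be nonempty, closed, convex and symmetric. If $\E_0\phi\leq\pr_0(A^c)$ and $\E_\theta\phi\geq\pr_\theta(A^c)$ for every finitely supported $\theta\neq0$, then $\phi=\un_{A^c}$ a.s.
\end{lemma}

{\bf Proof.} A truncation of $x$ to finitely many coordinates is the average of $x$ and a reflection of $x$. Hence $x\in A$ if and only if all these truncations are in $A$. It follows that $A^c$ is a countable union of half-spaces $\{\langle\theta,x\rangle>c\}$ with $\theta$ finitely supported. For each of them, the hypothesis at $t\theta$, $t>0$, gives
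\[
0\leq\E_0\big[(\phi-\un_{A^c})e^{t(\langle\theta,X\rangle-c)}\big]\leq1-\E_0\big[(1-\phi)e^{t(\langle\theta,X\rangle-c)}\un_{\{\langle\theta,X\rangle>c\}}\big].
\]
Letting $t\to\infty$ shows that $\phi=1$ a.s.\ on $A^c$. The level condition then forces $\phi=0$ a.s.\ on $A$.\qed

\subsection{Improvement of a nonconvex acceptance region}

We divide $I$ into dyadic blocks. Let $B(0)=\{0\}$ and $B(l)=\N\cap[2^{l-1},2^l)$ for $l\geq1$. For $k\in I$ let
\[
B_k=\prod_{j=1}^pB(k_j),\qquad \bar k=\max_jk_j,\qquad d_k=\#B_k.
\]
Notice that $[\nu]\geq d_k\geq2^{\bar k-1}$ for $\nu\in B_k$. Given an integer $L$, set
\[
\tau_k=Lp+(p+1)\log\bar k,\qquad c_k^2=d_k+2\sqrt{d_k\tau_k}+2\tau_k.
\]
Rejecting when some block $X_{B_k}$ has norm greater than $c_k$ is a multiscale $\chi^2$ test of the usual kind (\cite{Spokoiny,IS}).

\begin{theorem}\label{improve}
Let $A\subset\X$ be a symmetric Borel set. Suppose that $0$ and two finitely supported points $x',x''$ are interior to $A$, and that $\bar x=(x'+x'')/2$ is interior to $A^c$. Then for every large enough $L$ there is a test $\phi$ such that
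\begin{itemize}
\item[(i)] $\E_0\phi=\pr_0(A^c)$,
\item[(ii)] $\E_\theta\phi>\pr_\theta(A^c)$ for every $\theta\in\ell^2(I)$, $\theta\neq0$,
\item[(iii)] $\phi=1$ whenever $|X_{B_k}|>c_k$ for some $k$ with $\bar k>L$.
\end{itemize}
\end{theorem}

{\bf Proof.} Choose $\varrho>0$ so that the closed balls of radius $3\varrho$ around $0,x',x''$ lie in $A$, and the one around $\bar x$ lies in $A^c$. Write $X=(\xi,\eta)$, where $\xi$ collects the $K=2^{Lp}-1$ coordinates in blocks with $\bar k\leq L$, and $\eta$ collects the blocks $\eta_k=X_{B_k}$ with $\bar k>L$. Let
\[
N=\{\eta:|\eta_k|\leq c_k\mbox{ for all }k\},\qquad \epsilon=\pr_0\{\eta\notin N\}.
\]
The inequality $\pr\{\chi^2_d>d+2\sqrt{d\tau}+2\tau\}\leq e^{-\tau}$ of \cite{LM} gives $\epsilon\leq e^{-Lp}\sum_{k\in I}\bar k^{-p-1}$. The series converges, so $K\epsilon\to0$ as $L\to\infty$. Also $c_k^2\leq2d_k+3(2p+1)\bar k$ for $\bar k>L$. Therefore, for large $L$,
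\begin{equation}\label{small}
\|\eta\|_*^2\leq\sum_{\bar k>L}c_k^2/d_k^2\leq\varrho^2\qquad\mbox{for all }\eta\in N.
\end{equation}
We may also suppose that $K\geq2$, that $x',x''\in\R^K$ and that $\|\bar x\|_*\leq K\varrho$.

\medskip
{\em Step 1: moving mass in the low frequencies.} Let $U$ be a standard Gaussian vector in $\R^K$ conditioned on $\|U\|_*\leq\varrho$. Let $g_+$ be the density of the equal mixture of the laws of $x'+U$ and $x''+U$, and $g_-$ the density of $(1-1/K)(\bar x+U)$. Both densities are taken with respect to the standard Gaussian law. By (\ref{small}), for $\eta\in N$,
\begin{equation}\label{signs}
g_+(\xi)>0\ \Rightarrow\ X\in A,\qquad g_-(\xi)>0\ \Rightarrow\ X\notin A.
\end{equation}

These densities are bounded by a constant $C_0$ that does not depend on $L$. Indeed, the conditioning event has probability at least $q_0=\pr_0\{\|X\|_*\leq\varrho\}>0$. So the value of $g_-$ at $(1-1/K)(\bar x+u)$ is at most
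\[
q_0^{-1}(1-1/K)^{-K}e^{(|\bar x+u|^2-|u|^2)/2}\leq4q_0^{-1}e^{\langle\bar x,u\rangle+|\bar x|^2/2},
\]
and $\langle\bar x,u\rangle^2\leq\varrho^2\sum[\nu]^2\bar x_\nu^2$ when $\|u\|_*\leq\varrho$. The bound for $g_+$ is obtained in the same way.

The point $(1-1/K)(\bar x+U)$ is a convex combination of $x'+U$, $x''+U$ and $0$, with weight $1/K$ on $0$. Hence, by convexity of the exponential, $\Delta=(K-1)g_+-Kg_-$ satisfies
\begin{equation}\label{jensen}
\E_0\big[\Delta(\xi)e^{\langle\theta,\xi\rangle}\big]\geq-1\quad\mbox{for all }\theta,\mbox{ with equality at }\theta=0.
\end{equation}

{\em Step 2: a coupling in the high frequencies.} Under $\pr_0$ define $\eta^*$ block by block. If $|\eta_k|\leq c_k$, let $\eta^*_k=\eta_k$. Otherwise keep the direction of $\eta_k$, and replace its length by an independent draw from the law of $|\eta_k|$ given $|\eta_k|\leq c_k$. Each $\eta_k^*$ is independent of the event $\{|\eta_k|>c_k\}$. Consequently $\eta^*$ has the law of $\eta$ given $\eta\in N$, and is independent of the event $\{\eta\in N\}$.

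Let $\Omega=\{X\in A,\ \eta\notin N\}$, and for $z\in N$ let $\omega(z)=\pr_0(\Omega\mid\eta^*=z)/(1-\epsilon)$. By the independence just noted we can take $0\leq\omega\leq\epsilon/(1-\epsilon)$. Moreover
\begin{equation}\label{omega}
\E_0\big[\un_N(\eta)\omega(\eta)e^{\langle\theta,\eta\rangle}\big]=\E_0\big[\un_\Omega e^{\langle\theta,\eta^*\rangle}\big].
\end{equation}

{\em Step 3: the test.} Take $L$ so large that $C_0K\epsilon\leq1-\epsilon$, and set
\[
\phi=\un_{A^c}+\un_\Omega+\un_N(\eta)\,\omega(\eta)\,\Delta(\xi).
\]
Then $\phi=1$ when $\eta\notin N$, which is (iii). By (\ref{signs}) and $|\omega\Delta|\leq1$, we have $0\leq\phi\leq1$ everywhere. Since $\xi$ and $\eta$ are independent, (\ref{jensen}) and (\ref{omega}) give
\begin{equation}\label{gain}
e^{|\theta|^2/2}\big(\E_\theta\phi-\pr_\theta(A^c)\big)\geq\E_0\big[\un_\Omega\big(e^{\langle\theta,X\rangle}-e^{\langle\theta,\eta^*\rangle}\big)\big],
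\end{equation}
with equality at $\theta=0$. This proves (i).

The event $\Omega$ and the joint law of $(\xi,\eta,\eta^*)$ do not change when $\xi$ and the pairs $(\eta_k,\eta^*_k)$ are multiplied by arbitrary signs. Averaging over independent random signs turns the right-hand side of (\ref{gain}) into
\[
\E_0\Big[\un_\Omega\Big(\cosh\langle\theta,\xi\rangle\prod_k\cosh\langle\theta,\eta_k\rangle-\prod_k\cosh\langle\theta,\eta_k^*\rangle\Big)\Big].
\]
The products converge a.s., because $\E_0\sum_k\langle\theta,\eta_k\rangle^2\leq|\theta|^2$. The integrand is nonnegative, because $\eta_k^*$ has the direction of $\eta_k$ and is not longer.

It remains to see that the expectation is positive if $\theta\neq0$. By (\ref{small}), each event $\Omega_k=\{X\in A,\ |\eta_k|>c_k\}\subset\Omega$ contains a nonempty open set, so it has positive probability. If $\theta$ does not vanish on a block $B_k$ with $\bar k>L$, the integrand is a.s.\ positive on $\Omega_k$. Otherwise $\cosh\langle\theta,\xi\rangle>1$ a.s., and the integrand is a.s.\ positive on $\Omega$. This proves (ii).\qed

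\begin{remark}
Moving mass by Jensen's inequality is the classical way of showing that a nonconvex region is inadmissible. The additional point here is (iii). The low frequencies can compensate a rejection probability of order $1/K$, while the multiscale test costs only $o(1/K)$.
\end{remark}

\section{Local powers of the uniformity tests}\label{powers}

\subsection{From samples to the Gaussian model}

Let $U_1,\dots,U_n$ be an i.i.d.\ sample in $C$. The empirical tents of \cite{CC} are
\[
T_{n,H}(t)=\frac1{\sqrt n}\sum_{i=1}^n\prod_{j\in H}(\un_{\{U_{i,j}\leq t_j\}}-t_j).
\]
Define $X_n\in\X$ by $X_{n,\nu}=n^{-1/2}\sum_ie_\nu(U_i)$. Let $r_H(x)\geq0$ be given by $r_H(x)^2=\sum x_\nu^2/[\nu]^2$, where the sum runs over the indices with support $H$. Since $\int_0^1(\un_{\{u\leq t\}}-t)\sin(\pi lt)\,dt=\cos(\pi lu)/(\pi l)$, Parseval's identity gives $\pi^{\#H}\|T_{n,H}\|=r_H(X_n)$.

The tests of {\em order} $h\leq p$ use the family $\mathcal H=\{H\subset J:1\leq\#H\leq h\}$, with $f=\#\mathcal H$ elements. The complete tests have $h=p$, and the others are the partial tests of \cite{CC}. At level $\alpha$, the m-test, the s-test and Fisher's test accept uniformity when $X_n$ belongs, respectively, to
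\begin{align*}
A_{\rm m}&=\{x:F_{\#H}(r_H(x)^2)\leq(1-\alpha)^{1/f}\mbox{ for all }H\in\mathcal H\},\\
A_{\rm s}&=\{x:\textstyle\sum_{H\in\mathcal H}G_{\#H}(r_H(x))\leq Q_f(1-\alpha)\},\\
A_{\rm F}&=\{x:\textstyle\sum_{H\in\mathcal H}\tilde G_{\#H}(r_H(x))\leq Q_{2f}(1-\alpha)\}.
\end{align*}
These sets are closed and symmetric. They have $\pr_0$-probability $1-\alpha$, and their boundaries are null sets.

Let $\Theta$ be the set of bounded measurable functions on $C$ with zero integral, and $\E_{n,\theta}$ the expectation for a sample with density $1+\theta/\sqrt n$. The {\em local power} of a sequence of tests $\phi_n:C^n\to[0,1]$ is $\beta(\theta)=\lim_n\E_{n,\theta}\phi_n$, $\theta\in\Theta$, when the limit exists.

\begin{definition}
A sequence of tests with local power $\beta$ is {\em asymptotically admissible} if every sequence $\psi_n$ that satisfies
\[
\limsup_n\E_{n,0}\psi_n\leq\beta(0),\qquad\liminf_n\E_{n,\theta}\psi_n\geq\beta(\theta)\quad\mbox{for all }\theta\in\Theta\setminus\{0\}
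\]
also has local power $\beta$.
\end{definition}

The following facts belong to Le Cam's theory (see \cite[Chapter 15]{vdV}).

\begin{lemma}\label{transfer}$ $
\begin{itemize}
\item[(i)] Under the density $1+\theta/\sqrt n$, $\theta\in\Theta$, $X_n$ converges in law in $\X$ to $\pr_\theta$.
\item[(ii)] Every sequence of tests has a subsequence with local power $\theta\mapsto\E_\theta\phi$, for some test $\phi$ on $\X$.
\item[(iii)] For every test $\phi$ on $\X$, some sequence of tests has local power $\theta\mapsto\E_\theta\phi$.
\end{itemize}
\end{lemma}

{\bf Proof.} (i) follows from the finite-dimensional central limit theorem, because $\E_{n,\theta}X_{n,\nu}^2$ is bounded and $\sum[\nu]^{-2}<\infty$.

For (ii), take a subsequence along which $(X_n,\psi_n)$ converges in law to some $(X,\Psi)$ under uniformity. The log-likelihood ratio is $n^{-1/2}\sum_i\theta(U_i)-|\theta|^2/2+o_P(1)$. Its first term is approximated in mean square, uniformly in $n$, by finite sums $\sum\theta_\nu X_{n,\nu}$. The likelihood ratios have second moments at most $e^{|\theta|^2}$. Hence $\E_{n,\theta}\psi_n\to\E[\Psi e^{\langle\theta,X\rangle-|\theta|^2/2}]$, and we take $\phi=\E[\Psi\mid X]$.

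For (iii), approximate $\phi$ in $L^1(\pr_0)$ by continuous tests $\phi^{(i)}$. If $i(n)\to\infty$ slowly enough, (i) gives $\E_{n,\theta}\phi^{(i(n))}(X_n)\to\E_\theta\phi$ on a countable $L^2$-dense subset of $\Theta$. For large $n$, the Hellinger bound shows that the total variation distance between the laws of the sample under $\theta$ and $\theta'$ is at most $|\theta-\theta'|$. The same holds for $\pr_\theta$ and $\pr_{\theta'}$, so the convergence extends to $\Theta$.\qed

By (i), each of our three tests has local power $\pr_\theta(A^c)$, where $A$ is its acceptance region. The versions that use the exact null c.d.f.\ of each $\|T_{n,H}\|^2$ have the same local power, because these c.d.f.s converge uniformly. So do the Monte Carlo versions, when the number of replications tends to infinity.

\subsection{Admissibility and the dimension}

\begin{theorem}\label{main}$ $
\begin{itemize}
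\item[(i)] Let $p\geq1$ and $0<\alpha<1$. The m-tests of all orders, and the s-tests of order $h\leq2$, are asymptotically admissible. In particular, so is the complete s-test when $p\leq2$.
\item[(ii)] Let $p\geq21$, $20\leq h\leq p$ and $0<\alpha\leq1/2$. Let $\beta$ be the local power of the s-test, or of Fisher's test, of order $h$. There is a sequence of randomized tests whose local power $\beta^*$ satisfies
\[
\beta^*(0)=\alpha,\qquad\beta^*(\theta)>\beta(\theta)\quad\mbox{for every }\theta\in\Theta\setminus\{0\}.
\]
Moreover, $\beta(\theta_j)\to\alpha$ and $\beta^*(\theta_j)\to1$ for $\theta_j=j^{p/2}e_{(j,\dots,j)}$, $j\to\infty$.
\end{itemize}
\end{theorem}

{\bf Proof.} (i) The functions $r_H$ are seminorms, so $A_{\rm m}$ is convex. By Theorem \ref{shape}(i), $A_{\rm s}$ is convex if $h\leq2$. Let $\psi_n$ satisfy the inequalities in the definition of admissibility. By Lemmas \ref{transfer}(ii) and \ref{convex}, each of its subsequences has a further subsequence with local power $\pr_\theta(A^c)$. Hence the whole sequence has this local power.

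(ii) We treat the s-test; for Fisher's test replace $G$ by $\tilde G$. The critical value $c$ exceeds $200$, since $f\geq2^{20}$ and $\alpha\leq1/2$. Choose two different sets $H_1,H_2$ of cardinal $20$ and a singleton $H_3$. By Theorem \ref{shape}(ii), for small $t>0$,
\[
G_{20}(r_*+t)+G_{20}(r_*-t)<2G_{20}(r_*)<c.
\]
Choose $r>0$ so that $c-G_1(r)$ lies strictly between the first two of these numbers. Let $x'$ have coordinates $r_*+t$, $r_*-t$, $r$ at the indicator vectors of $H_1,H_2,H_3$, and zero elsewhere. Let $x''$ be obtained by changing $t$ into $-t$. The s-statistic is continuous on $\X$. It is smaller than $c$ at $0,x',x''$, and greater than $c$ at $(x'+x'')/2$. Theorem \ref{improve} provides a test $\phi$, and Lemma \ref{transfer}(iii) a sequence of tests with $\beta^*(\theta)=\E_\theta\phi$.

Since $\|\theta_j\|_*=j^{-p/2}\to0$, the laws $\pr_{\theta_j}$ converge weakly to $\pr_0$, and $\beta(\theta_j)\to\alpha$. On the other hand, under $\pr_\theta$ the variable $|X_{B_k}|^2$ has mean $d_k+|\theta_{B_k}|^2$ and variance $2d_k+4|\theta_{B_k}|^2$. Theorem \ref{improve}(iii) and Chebyshev's inequality give
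\begin{equation}\label{cheb}
1-\E_\theta\phi\leq\frac{2d_k+4|\theta_{B_k}|^2}{(|\theta_{B_k}|^2-2\sqrt{d_k\tau_k}-2\tau_k)^2}
\end{equation}
whenever $\bar k>L$ and the expression in parentheses is positive. The block that contains $(j,\dots,j)$ has $d_k\leq j^p$ and $\tau_k=O(\log\log j)$, while $|\theta_j|^2=j^p$. Thus $\beta^*(\theta_j)\to1$.\qed

\begin{remark}
The construction of $\phi$ only requires that $\mathcal H$ contain two sets of cardinal $20$ and a third set, and that the critical value exceed $200$. For $p\geq21$ and $\alpha\leq1/2$ it therefore applies to Fisher's rule over the sets with $\#H\geq2$, which is the Gaussian limit of the independence test in \cite[\S4.3.3]{GQR}.
\end{remark}

\subsection{Separation rates in the Gaussian model}

\begin{corollary}\label{rates}
Let $p\geq21$ and $0<\alpha\leq1/2$, and let $\phi$ be the test on $\X$ that improves the complete s-test, or the complete Fisher test, in the preceding proof. For each $\gamma\in(\alpha,1)$ there is a constant $C_1$ such that $\E_\theta\phi\leq\gamma$ implies
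\begin{equation}\label{energy}
\sum_{\nu:\,\max_j\nu_j<2^l}\theta_\nu^2\leq C_1\,2^{lp/2}\sqrt{\log l}\qquad\mbox{for all }l\geq2.
\end{equation}
No test of level $\alpha$ has this property with $o(2^{lp/2}\sqrt{\log l})$ on the right-hand side.
\end{corollary}

{\bf Proof.} Let $\E_\theta\phi\leq\gamma$. Then $\pr_\theta(A)\geq1-\gamma$. The region $A$ of a complete test is bounded in $\X$, so $\|\theta\|_*$ is bounded by a constant. This bounds the contribution of the blocks with $\bar k\leq L$. For the other blocks, (\ref{cheb}) bounds $|\theta_{B_k}|^2$ by a constant times $\sqrt{d_k\tau_k}+\tau_k$. There are fewer than $(l+1)^p$ blocks with $\bar k\leq l$, they have $\tau_k=O(\log l)$, and
\[
\sum_{\bar k\leq l}\sqrt{d_k}\leq\Big(1+\sum_{i=1}^l2^{(i-1)/2}\Big)^p=O(2^{lp/2}).
\]
This proves (\ref{energy}).

The last assertion is the known price of adaptation (\cite{Spokoiny,IS}), and we recall the argument. Choose $l$ uniformly among $l_0+1,\dots,2l_0$. On the block $B_{(l,\dots,l)}$, of size $d=2^{(l-1)p}$, give $\theta$ the coordinates $\pm(\log l_0/d)^{1/4}$ with independent random signs, so that $|\theta|^2=\sqrt{d\log l_0}$. Under $\pr_0$ the likelihood ratio of this mixture is an average of $l_0$ independent variables with mean one and second moments $\cosh^d(\sqrt{\log l_0/d})\leq\sqrt{l_0}$. Hence every test of level $\alpha$ has power at most $\alpha+l_0^{-1/4}$ at one of these points.\qed

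To express this as a rate, let $\theta=\sqrt n\,u$, with $u$ in the Sobolev ball $\sum_\nu(\max_j\nu_j)^{2\sigma}u_\nu^2\leq1$. Take $2^l$ of order $(n/\sqrt{\log\log n})^{2/(4\sigma+p)}$ in (\ref{energy}). Then, for every $\sigma>0$ and large $n$, the single test $\phi$ has power greater than $\gamma$ as soon as
\[
|u|\geq C_\sigma\big(\sqrt{\log\log n}/n\big)^{\sigma/(2\sigma+p/2)}.
\]
In contrast, the powers of the m- and s-tests in this model tend to $\alpha$ along $u=j^{-\sigma}e_{(j,\dots,j)}$, $j=j(n)$, whenever
\[
|u|=o\big(n^{-\sigma/(2\sigma+2p)}\big),
\]
because then $\|\theta\|_*\to0$. For $p\geq21$ and $\alpha\leq1/2$, the s-test can thus be freed of this slow rate at no cost. By Lemma \ref{convex}, every test of level $\alpha$ with a better rate is less powerful than the m-test against some alternative.

\section{Final comments}

Theorem \ref{main} does not locate the dimension at which the complete s-test ceases to be admissible. The cases $3\leq p\leq20$ are left open, and we do not claim that $21$ is sharp. The results concern fixed $p$ and $n\to\infty$. The improved test is randomized and its constants are very large, so it shows how far the s-test can be improved and is not a proposal for small samples.

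The loss of admissibility is due to the choice of the scores, and not to adding them. Remark \ref{harmonic} shows that the test based on the sum of the reciprocals of the $p$-values is asymptotically admissible in every dimension.

\section{Appendix}

\subsection*{Proof of Theorem \ref{shape}(i)}

We use the following known facts.
\begin{itemize}
\item[(A)] A sum $\sum\lambda_iZ_i^2$ with positive summable weights is self-decomposable, and hence has a unimodal density (\cite{Yamazato}). Its c.d.f.\ is log-concave by Pr\'ekopa's theorem (\cite{Prekopa}).
\item[(B)] Convolution with a log-concave density preserves unimodality and log-concavity (\cite{Ibragimov}).
\item[(C)] Suppose that a closed convex set, symmetric about the origin, has the same centred Gaussian measure as a symmetric strip. Then, after both are dilated by $t\geq1$, the set has at least the measure of the strip (the S-inequality, \cite{LO}). Applied to balls, this gives $G_h(tr)\geq t^2G_h(r)$, and hence $G_h'(r)\geq2G_h(r)/r$.
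\end{itemize}

The function $w$ in (\ref{dens}) is positive on $(0,\infty)$ and smooth, with bounded derivatives. Let $w_\nu$ be its convolution with the exponential density of mean $2\mu_\nu$. This amounts to adding two terms of weight $\mu_\nu$ to $Y$. Let $w_{\nu\nu'}$ be obtained from $w_\nu$ in the same way. Then
\begin{equation}\label{expo}
w=w_\nu+2\mu_\nu w_\nu'.
\end{equation}
Differentiating the Laplace transform $\sqrt{\pi/t}\,\prod(1+2t\mu_\nu)^{-1/2}$ of $w$ gives $xw=\frac12\int_0^xw+\sum\mu_\nu w_\nu$. Consequently
\begin{equation}\label{rec}
xw'+\tfrac12w=\sum\mu_\nu w_\nu',\qquad xw''+\tfrac32w'=\sum\mu_\nu w_\nu''.
\end{equation}

Put $v=-w'/w$, define $v_\nu$ and $v_{\nu\nu'}$ likewise, and set
\[
y=2xv-1,\qquad\Sigma=\sum\mu_\nu w_\nu''/w.
\]
Equations (\ref{expo}) and (\ref{rec}), applied to $w$ and to $w_\nu$, give
\begin{align}
y&=-2\sum_\nu\frac{\mu_\nu w_\nu'}w=2\sum_\nu\frac{v_\nu}{[\nu]^2-1-2v_\nu},\label{y}\\
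xv_\nu&=\frac12+\sum_{\nu'}\frac{v_{\nu\nu'}}{[\nu']^2-1-2v_{\nu\nu'}}+\frac{2v_{\nu\nu}}{[\nu]^2-1-2v_{\nu\nu}}.\label{vnu}
\end{align}
The denominators are positive by (\ref{expo}), so each fraction increases with its variable.

Up to constant factors, the convolutions of $z^{-1/2}\un_{\{z>0\}}$ with the densities of $\chi^2_1/3$ and $\chi^2_2/3$ are, for $z>0$,
\[
B(z)=\frac1\pi\int_0^1\frac{e^{-3zt/2}\,dt}{\sqrt{t(1-t)}},\qquad
D(z)=\int_0^z\frac{e^{-3t/2}\,dt}{\sqrt{z-t}}.
\]

\begin{lemma}\label{kernels}
We have $B(0)=1$, $B'(0)=-3/4$ and, on $(0,\infty)$,
\[
-B'\leq\tfrac34B\leq\tfrac34,\qquad B''+\tfrac32B'\leq0,\qquad -D'\leq\tfrac13D,\qquad D''+\tfrac12D'\leq\tfrac1{27}D.
\]
\end{lemma}

{\bf Proof of Lemma \ref{kernels}.} The function $B$ is a mixture of exponentials with rates in $[0,3/2]$ and mean rate $3/4$. In particular it is log-convex, and the statements about $B$ follow.

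Since $D'=z^{-1/2}-\frac32D$, the statements about $D$ amount to the nonnegativity of
\[
D_1=z^{-1/2}-\tfrac76D,\qquad D_2=z^{-1/2}+\tfrac12z^{-3/2}-\tfrac{79}{54}D.
\]
We compute
\[
D_1'+\tfrac32D_1=z^{-3/2}\big(\tfrac z3-\tfrac12\big),\qquad D_2'+\tfrac32D_2=z^{-5/2}\big(\tfrac{z^2}{27}+\tfrac z4-\tfrac34\big).
\]
Thus $e^{3z/2}D_1$ is smallest at $z=3/2$, and $e^{3z/2}D_2$ at $z=9/4$. The series
\[
D(z)=2\sqrt z\,e^{-3z/2}\sum_{i\geq0}\frac{(3z/2)^i}{i!\,(2i+1)}
\]
gives $D(3/2)<0.6994$ and $D(9/4)<0.5515$, so both minima are positive.\qed

It follows that $-g'/g\leq3/4$ if $g$ has $B$ as a convolution factor, and $-g'/g\leq1/3$ if it has $D$ as a factor, the other factor being a density on $(0,\infty)$.

\begin{lemma}\label{key}
Let $h\leq2$. At every $x>0$ with $w'(x)<0$,
\[
4\Sigma<1+\frac{2+y^2}x.
\]
\end{lemma}

{\bf Proof of Lemma \ref{key}.} If $w_\nu'(x)\geq0$, then (\ref{expo}) gives
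\begin{equation}\label{easy}
w_\nu''=\frac{w'-w_\nu'}{2\mu_\nu}\leq-\tfrac32w_\nu'\qquad\mbox{at }x.
\end{equation}
The indices with $w_\nu'(x)<0$ are treated separately in each dimension.

\medskip
{\em The case $h=2$.} We claim that $w_\nu''+\frac12w_\nu'\leq\frac1{27}w_\nu$ at $x$, for all $\nu$. By (\ref{easy}) we may suppose that $w_\nu'(x)<0$.

There are exactly two indices with product $2$, and two with product $3$. The latter two contribute to $Y$ an exponential variable of rate $4$. So the sum of the terms of $Y$ with product at least $3$ has a density proportional to $e^{-4z}$ times the c.d.f.\ of a sum as in (A), and this density is log-concave. By (B), $w_\nu$ is proportional to $D*\varphi$ with $\varphi$ log-concave.

Let $t>0$ solve $t(t+\frac12)=\frac1{27}$. By Lemma \ref{kernels}, the function $e^{-tz}(D'+(t+\frac12)D)$ is positive, nonincreasing and integrable on $(0,\infty)$. Since $D(0)=0$, (B) shows that $e^{-tz}W(z)$ is unimodal, where $W=w_\nu'+(t+\frac12)w_\nu$. If the claim failed, $e^{-tz}W(z)$ would have a positive derivative at $x$. Then $W$ would be nondecreasing on $(0,x]$, and
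\[
w_\nu(x)=\int_0^xe^{-(t+1/2)z}W(x-z)\,dz\leq\frac{W(x)}{t+1/2}.
\]
This contradicts $w_\nu'(x)<0$, and proves the claim.

All $v_\nu$ and $v_{\nu\nu'}$ are at most $1/3$, and
\[
\sum_\nu\frac{\mu_\nu w_\nu}w\leq\sum_\nu\frac1{[\nu]^2-5/3}\leq\zeta(2)^2-1+\tfrac{20}7(\zeta(4)^2-1)<2.2.
\]
The claim and (\ref{y}) therefore give $4\Sigma\leq y+\frac4{27}\cdot2.2<y+\frac13$. This suffices if $y\leq2/3$. By (\ref{vnu}), $xv_\nu\leq\frac12+\frac{2.2}3+\frac27<1.52$. Then (\ref{y}) gives $xy<2\cdot1.52\cdot2.2<27/4$. So for $y>2/3$,
\[
x\Big(y-\frac23\Big)<\frac{27}4-\frac9{2y}<2+y^2,
\]
because $y^2+9/(2y)\geq3(9/4)^{2/3}>5$.

\medskip
{\em The case $h=1$.} The indices are now the integers $k\geq2$. For $k=2$, (\ref{expo}) gives $w_2''+\frac32w_2'=\frac32w'$. We claim that $w_k''+\frac32w_k'\leq0$ at $x$ for $k\geq3$. By (\ref{easy}) we may suppose that $w_k'(x)<0$.

The function $w_k$ is proportional to $B*\varphi$, where $\varphi$ is the density of a sum as in (A) with the weights $\mu_j$, $j\geq3$, and two more weights $\mu_k$. By Lemma \ref{kernels},
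\[
(B*\varphi)'=\varphi+B'*\varphi,\qquad(B*\varphi)''+\tfrac32(B*\varphi)'\leq\varphi'+\tfrac34\varphi.
\]
The function $e^{3z/4}\varphi(z)$ is proportional to the density $g$ of the same sum with each $\mu_j$ replaced by $1/(j^2-\frac52)$. Since
\[
\sum_{j\geq3}\frac1{j^2-5/2}=0.4588\ldots<0.46,
\]
the mean of $g$ is less than $0.46+\frac4{13}<0.77$. As in the derivation of (\ref{rec}), $zg(z)=\sum\lambda_ig_i(z)$, where the $\lambda_i$ are the weights and each $g_i$ is a convolution of $g$ with a density. Since $g_i\leq\max g$, the mode of $g$ does not exceed its mean.

If the claim failed, then $g'(x)>0$. By (A), $x<0.77$ and $\varphi(x-z)\leq e^{3z/4}\varphi(x)$ for $0<z<x$. Hence
\[
(B*\varphi)'(x)\geq\varphi(x)\Big(1-\int_0^x\tfrac34e^{3z/4}dz\Big)=\varphi(x)(2-e^{3x/4})\geq0.
\]
This contradicts $w_k'(x)<0$, and proves the claim. Summing over $k$, we get
\[
4\Sigma\leq3y-2v=3y-\frac{1+y}x.
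\]

It remains to prove that $x(3y-1)<3+y+y^2$, which is clear if $y\leq1/3$. All $v_k$ and $v_{kk'}$ are at most $3/4$, and at most $1/3$ if one of the indices is $2$. For $k\geq3$, (\ref{vnu}) gives
\[
xv_k\leq\tfrac12+\tfrac17+\tfrac34\cdot0.46+\tfrac3{13}<1.22.
\]
Then (\ref{y}) gives $y<\frac27+1.13/x$. So for $y>1/3$,
\[
x(3y-1)<3x\big(y-\tfrac27\big)<3.39<3+y+y^2,
\]
which completes the proof.\qed

{\bf Proof of Theorem \ref{shape}(i).} Write $F=F_h$, $G=G_h$ and $x=r^2$. Let $g(r)=2rF'(r^2)$, let $q$ be the $\chi^2_1$ density, and let $\kappa(z)=-q'(z)/q(z)=(1+1/z)/2$. Then $G'=g/q(G)$, and
\[
u:=\frac{G''}{G'}=(\log g)'+\kappa(G)G'=\frac1r+2r\Big(-\frac12-v(x)+\frac{\kappa(G)}{q(G)}F'(x)\Big).
\]

We first show that $u(r)>0$ if $v(x)\leq0$. For each $t>0$, $e^{-tz}w(z)$ is proportional to a density as in (A), and so is unimodal. Therefore $v(z)\geq\min(v(x),0)$ for all $z\geq x$. Integrating $-F''=(\frac12+v)F'$ over $(x,\infty)$ gives
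\begin{equation}\label{hazard}
\frac{F'(x)}{1-F(x)}\geq\frac12+\min(v(x),0).
\end{equation}
By (\ref{mills}), $q(G)/\pr\{Z^2>G\}=(1+\Lambda'(G))/2\leq\kappa(G)$, that is, $\kappa(G)/q(G)\geq1/(1-F(x))$. So $u\geq1/r$ when $v(x)\leq0$.

At a zero of $u$ we thus have $w'(x)<0$. By (\ref{dens}) and (\ref{rec}),
\[
(\log g)''=-\frac1x-1-2v+4x\Big(\frac{w''}w-v^2\Big)=4\Sigma-1-\frac{y^2}x.
\]
Fact (C) and Lemma \ref{key} then give, at that zero,
\[
u'=(\log g)''-\frac{(G')^2}{2G^2}\leq4\Sigma-1-\frac{2+y^2}x<0.
\]
Consequently, if $u(r)\leq0$ for some $r$, then $u<0$ on $(r,\infty)$. The function $G$ would be concave on that half-line, contrary to the quadratic growth in (C). Hence $G''>0$ on $(0,\infty)$.\qed

\begin{remark}\label{harmonic}
Inequality (\ref{hazard}) holds for every $h$. The function $r\mapsto1/(1-F_h(r^2))$ is convex if
\[
\frac{2F_h'}{1-F_h}-\frac12-v+\frac1{2x}\geq0.
\]
This is evident when $v\leq-1/2$, and follows from (\ref{hazard}) when $-\frac12\leq v\leq\frac12+\frac1{2x}$. Larger values of $v$ do not occur. For $h\geq2$, $w$ has the factor $D$, so $v\leq1/3$. For $h=1$, $v\leq3/4$, and (\ref{y}) gives $xv\leq\frac12+\frac17+\frac34\cdot0.46<1$. The proof of Theorem \ref{main}(i) therefore applies, for every $p$, to the test that rejects when the sum of the reciprocals of the $p$-values exceeds its limiting null quantile of order $1-\alpha$.
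\end{remark}

\end{document}
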